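\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{geometry}

\title{Monge problem on a Hilbert space endowed with a product measure:\\ a sharp regularity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\P{\mathcal{P}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\cK{\mathcal{K}}
\def\cV{\mathcal{V}}
\def\Ent{\mathrm{Ent}}
\def\gain{\mathrm{gain}}
\def\cost{\mathrm{cost}}
\newcommand{\ee}{\varepsilon}
\def\fin{\hfill$\square$\vskip 2mm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\maketitle

\begin{abstract}
Let $\mu$ be the law, in a weighted $\ell^2$ space, of a sequence of independent variables with a common density $f$. Assume that $f$ and $1/f$ are locally bounded and that the two tails of $f$ are log-concave. We prove that the Monge problem for the distance cost is solvable for all pairs of $\mu$-absolutely continuous measures with finite first moments if and only if $f$ belongs locally to the Besov space $B^1_{2,\infty}$. This holds for every summable sequence of weights, and $\mu$ need not be log-concave.
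\end{abstract}

\section{Introduction}

Fix numbers $c_i>0$ with $\sum_i c_i<\infty$ and consider the Hilbert space
$$H=\ell^2(c)=\Big\{x\in\R^\N:\ |x|^2:=\sum_i c_ix_i^2<\infty\Big\}.$$
Let $\lambda=f(x)dx$ be a probability measure on $\R$. Our standing assumption is:
\begin{equation}\label{H}
\begin{array}{l}
f \text{ and } 1/f \text{ are locally bounded and, for some } L>0,\\
\log f \text{ is concave on } (-\infty,-L] \text{ and on } [L,\infty).
\end{array}\tag{H}
\end{equation}
Then $\lambda$ has a second moment, so $\mu:=\lambda^{\otimes\N}$ is carried by $H$. Up to an isometry, every nondegenerate Gaussian measure on an infinite dimensional separable Hilbert space has this form. Let $\P_\mu$ be the set of probability measures $\rho\ll\mu$ with a finite first moment. Given $\rho_0,\rho_1\in\P_\mu$, the \emph{Monge problem} asks for a Borel map which attains
\begin{equation}\label{Monge}
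\inf_{T_\#\rho_0=\rho_1}\int_H|x-T(x)|\,d\rho_0(x).
\end{equation}

\begin{theorem}\label{main}
Assume (\ref{H}). Problem (\ref{Monge}) has a solution for all $\rho_0,\rho_1\in\P_\mu$ if and only if, for every bounded interval $J$,
\begin{equation}\label{Z}
\sup_{0<h\le1}\ \frac1{h^2}\int_J|f(x+h)+f(x-h)-2f(x)|^2dx<\infty.\tag{Z}
\end{equation}
When (\ref{Z}) fails, a pair without solution can be found among measures with bounded supports and bounded densities with respect to $\mu$.
\end{theorem}

Condition (\ref{Z}) is the Zygmund condition in $L^2$; it says that $f\in B^1_{2,\infty}$ locally. It holds if $f'\in L^2_{loc}$. So the Monge problem is solvable for Gaussian laws, for their finite mixtures, and for multiple well densities $e^{-P}$ with $P$ a polynomial. One jump of $f$ is enough to destroy solvability. For
$$f(x)=\mathrm{const}\cdot\exp(-x^2-|x|^a),\qquad 0<a\le1,$$
the problem is solvable for all pairs exactly when $a\ge1/2$.

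\vskip 2mm

There is no such threshold in $\R^n$, where the absolute continuity of $\rho_0$ suffices. This result originates with Sudakov \cite{Su}, and was established through the works \cite{EG,TW,CFM,AP}; see \cite{CDP} for arbitrary norms. The delicate point is to exclude atoms in the conditional measures on transport rays. Such atoms do occur for general families of disjoint segments \cite{AKP}.

In infinite dimension, the costs $|x-y|^p$ with $p>1$ are treated in \cite{AGS}, and in \cite{Pi} for Banach spaces. On the Wiener space, Feyel and \"Ust\"unel \cite{FU} solved the problem for the squared Cameron--Martin norm, and Cavalletti \cite{Cav} for that norm itself. Our starting point is the paper of Nolot \cite{No}, which treats (\ref{Monge}) for Gaussian $\lambda$, marginals of finite entropy, and weights such that $c_{i+1}\le c_i/i^a$ with $a>5/2$. His argument has two ingredients: Ti\v ser's differentiation theorem \cite{Ti}, and the displacement convexity of the entropy. Neither is available here. The first one fails for some Gaussian measures \cite{Pre}. The second one fails, even up to a quadratic error, as soon as $f$ is not log-concave, because in the $i$-th direction the negative curvature is multiplied by $1/c_i$. We know of no earlier solution of (\ref{Monge}) for such reference measures.

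\vskip 2mm

We shall prove a more precise statement. Let $\mathcal O_1(\rho_0,\rho_1)$ be the set of couplings $\Pi$ of $\rho_0$ and $\rho_1$ which minimize $\int|x-y|\,d\Pi$. As in \cite{No}, let $\mathcal O_2(\rho_0,\rho_1)$ be the set of solutions of the \emph{second variational problem}
\begin{equation}\label{second}
\min_{\Pi\in\mathcal O_1(\rho_0,\rho_1)}\int\sqrt{1+|x-y|^2}\,d\Pi(x,y).
\end{equation}
Both sets are convex, and they are nonempty by weak compactness. We say that $\Pi$ has the \emph{Sudakov property} if, conditionally on $x\ne y$ and on the oriented line through $x$ and $y$, the law of $x$ is almost surely absolutely continuous with respect to length on this line.

Let $\pi_n$ be the projection on the span $H_n$ of the first $n$ coordinates, and let $\Ent$ denote the relative entropy with respect to $\mu_n=\lambda^{\otimes n}$. We say that the entropy is \emph{almost convex} if for every $\eta>0$ there is $t_\eta\in(0,1/2]$ with the following property. For every $n$, and all compactly supported $\rho_0,\rho_1$ of finite entropy on $H_n$, the optimal coupling $(X,Y)$ for the cost $|x-y|^2$ satisfies
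\begin{equation}\label{almost}
\Ent(\rho_t)\le\Ent(\rho_0)+\eta\big(\Ent(\rho_0)+\Ent(\rho_1)\big),\qquad 0<t\le t_\eta,
\end{equation}
where $\rho_t$ is the law of $(1-t)X+tY$.

\begin{theorem}\label{equiv}
Under (\ref{H}), the following assertions are equivalent.
\begin{enumerate}
\item[(i)] $f$ satisfies (\ref{Z}).
\item[(ii)] The entropy is almost convex.
\item[(iii)] For all $\rho_0,\rho_1\in\P_\mu$, every element of $\mathcal O_1(\rho_0,\rho_1)$ has the Sudakov property.
\item[(iv)] For all $\rho_0,\rho_1\in\P_\mu$, the set $\mathcal O_2(\rho_0,\rho_1)$ has exactly one element, and it is induced by a map.
\item[(v)] For all $\rho_0,\rho_1\in\P_\mu$, problem (\ref{Monge}) has a solution.
\end{enumerate}
\end{theorem}

Thus Lebesgue points can be dispensed with, whereas a weak form of the convexity used in \cite{No} is necessary. Assertion (iv) also settles the question of uniqueness in $\mathcal O_2$, which is left open there.

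\vskip 2mm

The paper is arranged as follows. Section 2 proves almost convexity, by comparing the linear interpolation with nonlinear ones. Section 3 collects standard facts. Section 4 derives the Sudakov property, by conditioning an optimal coupling on the length $|x-y|$. Section 5 constructs transport rays carrying atoms when (\ref{Z}) fails. The theorems are proved in Section 6, which ends with some comments.

\section{Almost convexity of relative entropy}

For a function $\varphi$ on $\R$ and $t\in(0,1/2]$, we write
$$\delta_t\varphi(x,y)=(1-t)\varphi(x)+t\varphi(y)-\varphi\big((1-t)x+ty\big)$$
and $\Delta_h^2\varphi=\varphi(\cdot+h)+\varphi(\cdot-h)-2\varphi$. For $g\in L^2(\R)$, put $\omega_g(h)=\sup_{0<s\le h}\|\Delta^2_sg\|_2$. Recall that $\omega_g(Nh)\le N^2\omega_g(h)$ for $N\in\N$. Let $g_h$ be the convolution of $g$ with $(h-|s|)_+/h^2$. Since $g_h-g=h^{-2}\int_0^h(h-s)\Delta_s^2g\,ds$ and $g_h''=h^{-2}\Delta_h^2g$, we have
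\begin{equation}\label{smooth}
\|g-g_h\|_2\le\omega_g(h),\qquad \|g_h''\|_2\le h^{-2}\omega_g(h).
\end{equation}

\begin{lemma}\label{zyg}
Suppose that $\omega_g(h)=O(h)$. Then $g$ has a $1/2$-H\"older representative and, for $t\le1/2$ and $h\le1$,
$$\int_\R\ \sup_{x,y\in[\xi-h,\xi+h]}|\delta_tg(x,y)|^2\,d\xi\le C\sqrt t\,h^2 .$$
\end{lemma}

{\bf Proof.}
Put $d_h=g_{h/2}-g_h$. By (\ref{smooth}), $\|d_h\|_2\le Ch$ and $\|d_h''\|_2\le C/h$. By interpolation, $\|d_h'\|_2\le C$, $\|d_h\|_\infty\le Ch^{1/2}$ and $\|d_h'\|_\infty\le Ch^{-1/2}$. So $g=g_h+\sum_{j\ge0}d_{2^{-j}h}$ with uniform convergence, and the case $h=1$ gives the H\"older bound.

Let $\Omega(\varphi)$ be the $L^2(d\xi)$ norm of $\sup_{x,y\in J_\xi}|\delta_t\varphi(x,y)|$, where $J_\xi=[\xi-h,\xi+h]$. This supremum is bounded by each of
$$2th\int_{J_\xi}|\varphi''|,\qquad C\Big(th\int_{J_\xi}\varphi'^2\Big)^{1/2},\qquad 2\Big(\int_{J_\xi}\big(\varphi^2/2h+2|\varphi\varphi'|\big)\Big)^{1/2}.$$
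The first bound gives $\Omega(g_h)\le Cth$. The other two give $\Omega(d_{2^{-j}h})\le Ch\min(t^{1/2},2^{-j/2})$. Summing, $\Omega(g)\le Ct^{1/4}h$.
\fin

In the rest of this section we assume (\ref{Z}). By (\ref{H}), $f$ is locally Lipschitz on $\{|x|>L\}$. Apply the lemma to the product of $f$ with a smooth cutoff equal to $1$ near $[-L,L]$: we may take $f$ locally $1/2$-H\"older.

We use two increasing $C^1$ diffeomorphisms of $\R$, each of which sends $\lambda$ to a log-concave law $e^{-W(r)}dr$. The first one, $G$, sends $\lambda$ to the standard Gaussian law. For the second one, fix $0<\kappa<\inf_{[-L-1,L+1]}f$ and set
$$k=\min(\kappa/f,1),\qquad \Phi(x)=\int_0^x\frac{ds}{k(s)}.$$
The set $\{f>\kappa\}$ is a bounded interval $(x_-,x_+)$ containing $[-L-1,L+1]$. The potential $W$ of $\Phi_\#\lambda$ satisfies $W\circ\Phi=-\log\min(f,\kappa)$. It is constant on $I:=\Phi([x_-,x_+])$, and $\Phi$ is a translation on each side of $[x_-,x_+]$. Hence \emph{both $W$ and $W\circ\Phi$ are convex}.

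The function $k-1$ has compact support, and it is Lipschitz away from $[-L,L]$. Near $[-L,L]$, Taylor's formula and the H\"older bound give $|\Delta_h^2k|\le C(|\Delta_h^2f|+h)$. So Lemma \ref{zyg} applies to $k-1$.

\vskip 2mm

Now fix $n$ and an optimal coupling $(X,Y)$ as in (\ref{almost}). Put $E_j=\Ent(\rho_j)$ and $\cE=E_0+E_1$. Constants will never depend on $n$ or on the coupling. Let $\Theta$ be $G$ or $\Phi$, and put $r_i=\Theta(X_i)$, $r_i'=\Theta(Y_i)$. For a function $\varphi(r,r')$ on $\R^2$, the symbol $\sum\varphi$ stands for $\sum_{i\le n}\varphi(r_i,r_i')$. We write $\Ent[\varphi]$ for the entropy of the law of $(\varphi(r_i,r_i'))_{i\le n}$ relative to $(e^{-W}dr)^{\otimes n}$. In particular $\Ent[r]=E_0$ and $\Ent[r']=E_1$.

The next lemma extends McCann's computation \cite{Mc} to all interpolations which act monotonically on each coordinate.

\begin{lemma}\label{jac}
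There is a random symmetric positive definite matrix $A$ such that, for every $Z\in C^1(\R^2)$ with $\partial_1Z>0$ and $\partial_2Z>0$, and also for $Z=r'$,
\begin{equation}\label{entZ}
0\le\Ent[Z]=E_0+\E\Big[\sum\big(W(Z)-W(r)\big)-\log\det\big(D_{\partial_1Z}+D_{\partial_2Z}A\big)\Big]<\infty .
\end{equation}
Here $D_\varphi$ is the diagonal matrix with entries $\varphi(r_i,r_i')$.
\end{lemma}

{\bf Proof.}
By the theorems of Brenier and Alexandrov, $Y=T(X)$ for a map $T$ which, on a set of full $\rho_0$-measure, is injective and differentiable, with $DT=\mathrm{diag}(c_i)^{-1}S$ and $S$ symmetric positive definite \cite[Section 6.2]{AGS}. So the derivative of $(r_i)\mapsto(r_i')$ has the form $D_1SD_2$, with $D_1,D_2$ positive and diagonal. It is conjugate, by a diagonal matrix, to $A=(D_1D_2)^{1/2}S(D_1D_2)^{1/2}$. Therefore the map $(r_i)\mapsto(Z(r_i,r_i'))$ has Jacobian $\det(D_{\partial_1Z}+D_{\partial_2Z}A)$.

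This map is injective. Indeed, suppose that $(x,y)$ and $(\tilde x,\tilde y)$, in the support of the coupling, have the same image. Then for each $i$, either $(x_i,y_i)=(\tilde x_i,\tilde y_i)$ or $(x_i-\tilde x_i)(y_i-\tilde y_i)<0$. Since $\sum_ic_i(x_i-\tilde x_i)(y_i-\tilde y_i)\ge0$, the two pairs coincide. The formula now follows from the area formula \cite[Lemma 5.5.3]{AGS}. The entropy is finite because the supports are compact and the Jacobian is at least $\det D_{\partial_1Z}$.
\fin

Put $r_t=(1-t)r+tr'$, $w=r'-r$, and $\mathcal D_t=\log\det((1-t)\mathrm{Id}+tA)-t\log\det A\ge0$. By (\ref{entZ}),
\begin{equation}\label{base}
0\le\Ent[r_t]=(1-t)E_0+tE_1-\E\Big[\mathcal D_t+\sum\delta_tW\Big].
\end{equation}
For $\Theta=G$ and $t=1/2$, this gives a version of Talagrand's inequality \cite{Ta}:
\begin{equation}\label{tal}
\E\sum_i\big(G(X_i)-G(Y_i)\big)^2\le4\cE .
\end{equation}

From now on $\Theta=\Phi$. We write $x=\Phi^{-1}(r)$, $y=\Phi^{-1}(r')$ and $e(r,r')=(G(x)-G(y))^2$. On every compact subset of $\R^2$ we have $w^2\le Ce$. Set
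$$P=tA\big((1-t)\mathrm{Id}+tA\big)^{-1},\qquad N=P-t\,\mathrm{Id}.$$
An eigenvalue $q$ of $A$ contributes $\log\frac{1+q}{2\sqrt q}$ to $\mathcal D_{1/2}$, and gives the eigenvalue $\frac{t(1-t)(q-1)}{1-t+tq}$ of $N$. The square of the second number, divided by the first, is $O(t^2)$ for $q$ in a compact subset of $(0,\infty)$. It tends to $0$ uniformly in $t$ when $q\to0$ or $q\to\infty$. So (\ref{base}) gives, for the Hilbert--Schmidt norm,
\begin{equation}\label{N}
\E\|N\|^2\le\eta_1(t)\,\cE,\qquad \eta_1\text{ bounded},\quad\lim_{t\to0}\eta_1(t)=0.
\end{equation}

\begin{lemma}\label{pert}
Let $\zeta\in C^1(\R^2)$, and put $a=\partial_1\zeta+\partial_2\zeta$ and $b=\partial_2\zeta/t-\partial_1\zeta/(1-t)$. Suppose that $\alpha=1+a-tb$ and $\beta=1+a+(1-t)b$ take their values in $[1/\Lambda,\Lambda]$. Then
$$\Big|\Ent[r_t+\zeta]-\Ent[r_t]-\E\sum\big(W(r_t+\zeta)-W(r_t)-a-bN_{ii}\big)\Big|\le C_\Lambda\,\E\Big[\sum a^2+\|N\|^2\Big].$$
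\end{lemma}

{\bf Proof.}
The partial derivatives of $r_t+\zeta$ are $(1-t)\alpha$ and $t\beta$. So the ratio of the two Jacobians in (\ref{entZ}) is $\det M$, where
$$M=D_\alpha(\mathrm{Id}-P)+D_\beta P=\mathrm{Id}+D_a+D_bN .$$
Let $\xi\in\R^n$, $\xi'=(\mathrm{Id}-P)\xi$ and $\xi''=P\xi$. As $P$ is symmetric and $0\le P\le\mathrm{Id}$, we have $\sum_i\xi_i'\xi_i''\ge0$. Hence
$$\sum_i\frac{(M\xi)_i^2}{\alpha_i\beta_i}\ge\sum_i\Big(\frac{\alpha_i}{\beta_i}\xi_i'^2+\frac{\beta_i}{\alpha_i}\xi_i''^2\Big)\ge\frac1{2\Lambda^2}\sum_i\xi_i^2 .$$
So $M^{-1}$ has operator norm at most $C_\Lambda$. The same is true along the segment from $\mathrm{Id}$ to $M$, which consists of matrices of the same form. Taylor's formula gives $|\log\det M-\mathrm{tr}(M-\mathrm{Id})|\le C_\Lambda\|M-\mathrm{Id}\|^2$. We conclude using $|b|\le\Lambda$.
\fin

The densities of $\rho_0$ and $\rho_1$ are not differentiable, so we cannot integrate by parts. The inequality $\Ent[Z]\ge0$ serves as a substitute. In the next lemma, $\R^2$ has the coordinates $s=(r+r')/2$ and $w$.

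\begin{lemma}\label{ibp}
Let $\psi(s,w)$ be continuous, with values in $[0,1]$ and support in $[-R,R]\times[-1,1]$. Suppose that $\int\sup_{|w|\le h}\psi(s,w)\,ds\le h^2$ for all $h\le1$. Then $\E\sum\psi\le C_R\,\cE$.
\end{lemma}

{\bf Proof.}
Let $B_j(s)=\sup_{|w|\le2^{-j}}\psi(s,w)$, and let $\varpi$ be a continuous probability density supported in $[-R,R]$. Let $F_j$ be the compactly supported primitive of $B_j-(\int B_j)\varpi$, so that $|F_j|\le4^{-j}$. Choose a smooth $\chi$ with values in $[0,1]$, supported in $[1/4,2]$ and equal to $1$ on $[1/2,1]$. For $m\in\N$ and a small $\sigma>0$, put
$$\zeta=\sigma\sum_{j=0}^m\chi(2^j|w|)F_j(s),\qquad \psi_m=\sum_{j=0}^m\chi(2^j|w|)B_j(s)\le C.$$
We apply Lemma \ref{pert} with $t=1/2$, so that $a=\partial_s\zeta$ and $b=4\partial_w\zeta$. All these functions vanish outside $K=[-R,R]\times[-2,2]$, and
$$|\zeta|\le C\sigma w^2,\qquad|b|\le C\sigma|w|,\qquad|a-\sigma\psi_m|\le C\sigma w^2 .$$
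For small $\sigma$, the lemma therefore applies with $\Lambda=2$. Since $W$ is locally Lipschitz, we obtain
$$0\le\Ent[r_{1/2}]-(\sigma-C\sigma^2)\,\E\sum\psi_m+C\,\E\Big[\sum w^2\mathbf 1_K+\|N\|^2\Big].$$
Fix $\sigma$ with $C\sigma\le1/2$. Then (\ref{base}), (\ref{tal}) and (\ref{N}) give $\E\sum\psi_m\le C\cE$. Finally $\psi(s,0)=0$, so the increasing limit of $\psi_m$ is at least $\psi$.
\fin

\begin{proposition}\label{convex}
Under (\ref{H}) and (\ref{Z}), the entropy is almost convex.
\end{proposition}

{\bf Proof.}
Fix $\eta\in(0,1)$. Put $z=(1-t)x+ty$ and $\zeta=\Phi(z)-r_t$, so that $\Ent(\rho_t)=\Ent[r_t+\zeta]$. In the notation of Lemma \ref{pert},
$$\alpha=\frac{k(x)}{k(z)},\qquad\beta=\frac{k(y)}{k(z)},\qquad a=\frac{\delta_tk(x,y)}{k(z)},\qquad b=\frac{k(y)-k(x)}{k(z)}.$$
Also, $\zeta$ equals $t(y-x)$ times the difference of the means of $1/k$ over $[x,z]$ and over $[x,y]$. Therefore
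\begin{equation}\label{zeta}
|a|+|b|\le C\operatorname*{osc}_{[x,y]}k\le C\min(1,|w|^{1/2}),\qquad|\zeta|\le Ct|w|\operatorname*{osc}_{[x,y]}k .
\end{equation}
The functions $\zeta,a,b$ vanish unless the segment $[r,r']$ meets $I$.

Let $\chi$ be a smooth cutoff, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Set $\zeta^*=\chi(w/\ee)\zeta$. The corresponding coefficients are
$$a^*=\chi(w/\ee)a,\qquad b^*=\chi(w/\ee)b+\frac{\chi'(w/\ee)\zeta}{\ee t(1-t)},$$
and (\ref{zeta}) gives $|a^*|+|b^*|\le C\sqrt\ee$, uniformly in $t\le1/2$. Fix $\ee\le1/4$ such that $C\sqrt\ee\le\eta/2$. Then Lemma \ref{pert} applies both to $\zeta$ and to $-\zeta^*/\eta$. We add the two expansions, so that the linear terms cancel where $|w|\le\ee$:
$$\Ent(\rho_t)\le\Ent[r_t+\zeta]+\eta\,\Ent[r_t-\zeta^*/\eta]\le T_1+T_2+T_3+T_4,$$
where
\begin{align*}
T_1&=(1+\eta)\Ent[r_t]+\E\sum\big(W(\Phi(z))-W(r_t)\big),\\
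T_2&=\eta\,\E\sum\big(W(r_t-\zeta^*/\eta)-W(r_t)\big),\\
T_3&=\E\sum\big(|a-a^*|+|b-b^*|\,|N_{ii}|\big),\\
T_4&=C\eta^{-1}\,\E\Big[\sum a^2+\|N\|^2\Big].
\end{align*}
Below, $o(1)$ refers to $t\to0$, with $\eta$ and $\ee$ fixed.

Since $W\circ\Phi$ is convex, $W(\Phi(z))-W(r_t)\le\delta_tW(r,r')$. So (\ref{base}) gives $T_1\le E_0+(t+\eta)\cE$.

The function $r_t-\zeta^*/\eta$ increases in each variable and equals $r$ on the diagonal. Hence its value lies between $r$ and $r'$. As $W$ is constant on $I$, a term of $T_2$ vanishes unless $|w|\le2\ee$ and $[r,r']$ contains an endpoint of $I$. In that region $k$ and $W$ are Lipschitz, so by (\ref{zeta}) the term is at most $C|\zeta|\le Ctw^2$. Thus $T_2\le o(1)\cE$ by (\ref{tal}).

Let $\Sigma$ be the set of pairs such that $|w|\ge\ee$ and $[r,r']$ meets $I$. On $\Sigma$, the function $e$ has a positive lower bound and compact sublevel sets. The function $a$ is bounded, and tends to $0$ locally uniformly as $t\to0$. Hence $|a|+a^2\le o(1)\,e$ on $\Sigma$. The differences $a-a^*$ and $b-b^*$ are bounded and vanish outside $\Sigma$, and $\E\sum\mathbf 1_\Sigma\le C_\ee\cE$. By (\ref{tal}), (\ref{N}) and the Cauchy--Schwarz inequality, $T_3\le o(1)\cE$.

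For $T_4$, it remains to bound the terms $a^2$ with $|w|\le\ee$. Consider $\psi=\chi(2w)a^2$. It is supported in a fixed compact set, and $\sup\psi=o(1)$. As $\Phi$ is bi-Lipschitz with $\Phi'\ge1$, Lemma \ref{zyg} gives $\int\sup_{|w|\le h}\psi\,ds\le C\sqrt t\,h^2$. Lemma \ref{ibp}, applied to a large multiple of $\psi$, yields $\E\sum\psi\le o(1)\cE$. So $T_4\le o(1)\cE$.

Altogether, $\Ent(\rho_t)\le E_0+(\eta+o(1))\cE$. Since $\eta$ is arbitrary, this proves (\ref{almost}).
\fin

\section{Background on transport rays and conditional entropy}

We refer to \cite{AGS,Vi} for the facts about couplings used here. Let $u$ be $1$-Lipschitz. A pair $(x,y)$ is \emph{calibrated} by $u$ if $u(y)-u(x)=|y-x|$. For marginals with finite first moments, there is a \emph{potential} $u$ such that the elements of $\mathcal O_1$ are the couplings concentrated on calibrated pairs. Conversely, a coupling calibrated by some $u$ is optimal, and $u$ is then a potential. If $\rho_0$ has no atom, the infimum (\ref{Monge}) equals the minimum over couplings \cite{Pr}.

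For $x\ne y$, let $\mathbf e=(y-x)/|y-x|$. We encode the oriented line through $x$ and $y$ by $\ell=(\mathbf e,\,x-\langle x,\mathbf e\rangle\mathbf e)$, and the positions of the two points on it by $\langle x,\mathbf e\rangle$ and $\langle y,\mathbf e\rangle$. These depend continuously on $(x,y)$. The next two lemmas hold in $H$ and in $H_n$.

\begin{lemma}\label{dir}
Let $D_u$ be the set of points where all partial derivatives of $u$ exist. It has full measure, and it contains the interior points of every calibrated segment. All nontrivial calibrated segments containing a given $p\in D_u$ lie on the same oriented line $\ell_u(p)$, which is a Borel function of $p$.
\end{lemma}

{\bf Proof.}
The first assertion follows from Fubini's theorem. If $(x,y)$ is calibrated and $x\neq y$, then
$$u(y)-|y-\cdot|\le u\le u(x)+|\cdot-x|,$$
with equalities on $[x,y]$. At an interior point, both bounds are differentiable with gradient $\mathbf e$. At an endpoint, one of them is. Hence $D_u$ contains the interior points, and $\partial_iu(p)=c_i\mathbf e_i$ for every $p\in D_u\cap[x,y]$.
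\fin

\begin{lemma}\label{len}
For each $\tau>0$, the set of calibrated pairs with $|x-y|=\tau$ is cyclically monotone for the cost $|x-y|^2$.
\end{lemma}

{\bf Proof.}
For $m$ such pairs, with $y_{m+1}=y_1$, we have $\sum_j|y_{j+1}-x_j|\ge\sum_j(u(y_{j+1})-u(x_j))=m\tau$. By the Cauchy--Schwarz inequality, $\sum_j|y_{j+1}-x_j|^2\ge m\tau^2$.
\fin

Let $U$ be a bounded random vector in $\R^d$, and let $V$ be another random element. We write $\cH(U|V)\in(-\infty,\infty]$ for the expectation of $\int p\log p$, where $p$ is the conditional Lebesgue density of $U$ given $V$. It is $+\infty$ if this density does not exist almost surely. We use the following standard properties.

The quantity $\cH(U|V)$ increases when more is conditioned on, and it is additive for conditionally independent vectors. It is the relative entropy of the law of $(U,V)$ with respect to the product of Lebesgue measure and the law of $V$. So it is lower semicontinuous under weak convergence of the joint law, as long as $U$ stays in a fixed bounded set. Finally, for $X$ with values in $H_n$ we have the chain rule
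\begin{equation}\label{chain}
\Ent(X)+\cH(U|X)=\cH(U)+\E\,\Ent(X|U),
\end{equation}
where $\Ent(X|U)$ is the entropy of the conditional law of $X$.

\section{Structure of optimal couplings along transport rays}

In this section we assume that the entropy is almost convex, and we put $t_0=t_{1/4}$.

\begin{proposition}\label{bound}
Let $\rho_0,\rho_1$ have bounded densities on $H_n$, and be supported in closed balls $B(a,r)$ and $B(b,r)$ with $|a-b|\ge5r$. Put $d=3r$ and $D=|a-b|+2r$. There is a coupling $(X,Y)$, optimal for the distance cost, such that the positions $S,T$ of $X,Y$ on their line $\ell$ satisfy
$$\cH(S|\ell)+\cH(T|\ell)\le3\big(\Ent(\rho_0)+\Ent(\rho_1)\big)+4\log\frac1{t_0d}+2\log D .$$
\end{proposition}

{\bf Proof.}
Start from any optimal coupling, with potential $u$. Resample $X$ and $Y$ independently given $\ell$. Any two vectors going from the first ball to the second have a positive scalar product, so we still have $S<T$. The cost is then $\E T-\E S$, as before, and the new coupling is optimal. Put
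$$\tau=T-S\in[d,D],\qquad J_0=\cH(S|\ell),\qquad J_1=\cH(T|\ell).$$
By Lemma \ref{dir}, $\ell$ is determined by $X$, by $Y$, or by any point between them.

\vskip 1mm
\noindent$\ast$ \emph{$J_0$ and $J_1$ are finite.} Let $\theta$ be uniform on $[0,1/2]$ and independent of $(X,Y)$, and put $X'=X+\theta d\,\mathbf e$. By Lemma \ref{len}, the map $X\mapsto X+d\,\mathbf e$ is monotone. So, for fixed $\theta$, the map $X\mapsto X'$ has a $2$-Lipschitz inverse. Hence $(X',\theta)$ has a bounded Lebesgue density with bounded support, and $\cH(\theta|X')<\infty$. As $X'$ determines $\ell$ and $S+\theta d$,
$$J_0\le\cH(S|X')=\cH(\theta|X')-\log d<\infty .$$
The same argument applies to $J_1$. These first bounds depend on $n$.

\vskip 1mm
\noindent$\ast$ \emph{The uniform bound.} By conditional independence, $\cH(\tau|X)=J_1$ and $\cH(\tau|Y)=J_0$. Also $-\log D\le\cH(\tau)\le J_1$. With $E_j=\Ent(\rho_j)$, (\ref{chain}) gives
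$$A_0:=\E\,\Ent(X|\tau)=E_0+J_1-\cH(\tau),\qquad A_1:=\E\,\Ent(Y|\tau)=E_1+J_0-\cH(\tau).$$
Now let $\theta$ be uniform on $[0,t_0]$ and independent of $(X,Y)$, and put $X_\theta=(1-\theta)X+\theta Y$. By Lemma \ref{len}, the conditional law of $(X,Y)$ given $\tau$ is optimal for the quadratic cost. So (\ref{almost}) yields
\begin{equation}\label{up}
\E\,\Ent(X_\theta|\tau,\theta)\le A_0+\tfrac14(A_0+A_1).
\end{equation}

The point $X_\theta$ determines $\ell$ and the position $p=S+\theta\tau$. For fixed $p$, the map $(\tau,\theta)\mapsto(S,T)=(p-\theta\tau,\,p+(1-\theta)\tau)$ is injective, with Jacobian $\tau$. Therefore
$$\cH(\tau,\theta|X_\theta)=\cH(S,T|X_\theta)+\E\log\tau\ge J_0+J_1+\log d .$$
Using (\ref{chain}) and $\Ent(X_\theta)\ge0$, we get
$$\E\,\Ent(X_\theta|\tau,\theta)\ge J_0+J_1+\log(t_0d)-\cH(\tau).$$
Comparison with (\ref{up}) gives
$$J_0\le E_0+\log\frac1{t_0d}+\frac14\big(E_0+E_1+J_0+J_1+2\log D\big).$$
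Exchanging $X$ and $Y$ gives the symmetric bound for $J_1$. We add the two and absorb the finite quantity $(J_0+J_1)/2$.
\fin

Fix $\rho_0,\rho_1\in\P_\mu$ and a potential $u$. Call a finite measure $\rho$ on $H$ \emph{diffuse along rays} if $\ell_u$ is defined $\rho$-almost everywhere, and the conditional laws of $\rho$ given $\ell_u$ are absolutely continuous with respect to length. Equivalently, the joint law of the line and the position is absolutely continuous with respect to the product of some finite measure and Lebesgue measure. So this property passes to countable sums, and to measures which are absolutely continuous with respect to $\rho$.

By Lemma \ref{dir}, a coupling $\Pi\in\mathcal O_1(\rho_0,\rho_1)$ has the Sudakov property exactly when the first marginal of its restriction to $\{x\neq y\}$ is diffuse along rays.

\begin{proposition}\label{sud}
If the entropy is almost convex, every $\Pi\in\mathcal O_1(\rho_0,\rho_1)$ has the Sudakov property.
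\end{proposition}

{\bf Proof.}
Partition $\{x\ne y\}$ into countably many Borel sets, each contained in a product $B(a,r)\times B(b,r)$ with $|a-b|>5r$, and on each of which $\frac{d\rho_0}{d\mu}(x)$ and $\frac{d\rho_1}{d\mu}(y)$ are bounded. Let $\nu_0,\nu_1$ be the marginals of the normalized restriction of $\Pi$ to one of these sets. They have bounded densities, and $u$ is a potential for them. It is enough to show that $\nu_0$ is diffuse along rays.

For large $n$, Proposition \ref{bound} applies to $(\pi_n)_\#\nu_0$ and $(\pi_n)_\#\nu_1$, whose entropies are bounded uniformly in $n$. It provides couplings $\Pi_n$ with $\sup_n\cH(S|\ell)<\infty$; note that $\cH(T|\ell)$ is bounded from below, since $T$ is bounded. A subsequence converges weakly to a coupling $\tilde\Pi$ of $\nu_0$ and $\nu_1$. It is optimal, because $\pi_n$ is a contraction. The couplings stay at a fixed distance from the diagonal, so the laws of $(S,\ell)$ converge. Hence $\cH(S|\ell)<\infty$ under $\tilde\Pi$. As $\tilde\Pi$ is calibrated by $u$, we have $\ell=\ell_u(x)$ almost surely. This proves the claim.
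\fin

\section{Transport rays carrying atoms}

In this section we assume that (\ref{Z}) fails. After rescaling the norm, $c_1=1$. We write $x=(s,x')\in\R\times H'$ and $\mu=\lambda\otimes\mu'$, and we think of $s$ as time. Let $\Lambda\ge1$ bound $f$ and $1/f$ on $[-L-6,L+6]$, and put
$$\delta=\frac1{32\Lambda^4},\qquad I_0=[0,\delta],\qquad I_1=[1-\delta,1].$$

We shall tilt a family of rays in one new coordinate at a time. Each tilt reveals some information about the time at which the mass sits within $I_0$, while revealing little about whether it sits in $I_0$ or in $I_1$. The martingale of conditional laws is reminiscent of stochastic localization \cite{El}. The use of rapidly decreasing weights to make a transport triangular is as in \cite{CGS}.

We need an elementary fact. Let $\Theta_n,\Theta$ be uniformly bi-Lipschitz homeomorphisms of $\R^d$, such that $\Theta_n\to\Theta$ uniformly and $\det D\Theta_n\to\det D\Theta$ almost everywhere. Then
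\begin{equation}\label{star}
(\varphi\circ\Theta_n)\det D\Theta_n\to(\varphi\circ\Theta)\det D\Theta\quad\text{in }L^1,\qquad\text{for every }\varphi\in L^1 .
\end{equation}
This is clear for continuous $\varphi$ with compact support, and it follows by density in general.

\begin{definition}
A \emph{profile} is a compactly supported Lipschitz function $v$ on $\R$ with $\operatorname{ess\,inf}v'>-1$. Given probability measures $h_0$ on $I_0$ and $h_1$ on $I_1$, put
$$p_s(\xi)=f(\xi+sv(\xi))(1+sv'(\xi)),\qquad P_j=\int p_s\,h_j(ds),\qquad m_l(h_0)=\int s^l\,h_0(ds),$$
$$\cost=\int P_0\log\frac{P_0}{P_1}\,d\xi,\qquad\gain=\sum_{l=1}^5\int\Big(\int\big(s^l-m_l(h_0)\big)p_s\,h_0(ds)\Big)^2\frac{d\xi}{P_0}.$$
\end{definition}

Suppose that $s$ has law $h_0$, and that we observe $\xi$ with density $p_s$. Then the gain is the expected increase of $\phi(h):=\sum_{l=1}^5m_l(h)^2\in[0,5]$ when $h_0$ is replaced by the conditional law of $s$.

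The ratios $p_s/f$ are bounded above and below, and equal $1$ outside a compact interval. By (\ref{star}), $s\mapsto p_s$ is continuous into $L^1$. So the gain and the cost are weakly continuous in $(h_0,h_1)$. They also converge when $v$ is mollified.

Let $d(h)\in[0,1]$ be the minimum of $\int\theta^2dh$ over monic polynomials $\theta$ of degree $4$. This function is upper semicontinuous. It vanishes exactly when $h$ is carried by at most four points.

\begin{lemma}\label{key}
If $d(h_0)>0$, then for every $h_1$ there is a smooth profile with $\cost<\gain$.
\end{lemma}

{\bf Proof.}
Suppose not. Then $\gain\le\cost$ for all profiles, and we shall deduce (\ref{Z}). Constants may depend on $h_0$.

\vskip 1mm
\noindent$\ast$ \emph{Profiles of small cost.} Let $F$ be the distribution function of $\lambda$. Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ on $J=[-L-4,L+4]$ and supported in $J'=[-L-5,L+5]$. For $\xi\in J'$ and $v\in[0,1]$, put
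$$B(\xi,v)=\int F(\xi+sv)\,(h_1-h_0)(ds).$$
This function vanishes for $v=0$ and is $\Lambda$-Lipschitz in $\xi$. Its slopes in $v$ lie in $[1/2\Lambda,\Lambda]$. For small $w>0$, define $v=v_w$ by
\begin{equation}\label{impl}
B(\xi,v(\xi))=w\chi(\xi),
\end{equation}
with $v=0$ outside $J'$. Then $0\le v\le2\Lambda w$ and $|v'|\le4\Lambda^2$.

To see that $v$ is a profile, let $\xi<\tilde\xi$ in $J'$ and put $\iota(s)=\tilde\xi-\xi+s(v(\tilde\xi)-v(\xi))$. On $I_0$ we have $\iota\ge\iota(0)/2$. So, for small $w$, (\ref{impl}) gives
$$\int\big[F(\tilde\xi+sv(\tilde\xi))-F(\xi+sv(\xi))\big]h_1(ds)\ge\frac{\iota(0)}{2\Lambda}-w\|\chi'\|_\infty\iota(0)\ge\frac{\iota(0)}{4\Lambda}.$$
Hence $\iota(s)\ge\iota(0)/4\Lambda^2$ for some $s\in I_1$. By the choice of $\delta$, $\iota(1)\ge\iota(0)/8\Lambda^2$. Thus $v$ is a profile, and the $p_s$ are bounded above and below on $J'$, uniformly in $w$.

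Differentiating (\ref{impl}) gives $P_1-P_0=w\chi'$. Therefore
$$\gain\le\cost\le\int\frac{(P_0-P_1)^2}{P_1}\le Cw^2.$$
Let $\theta$ be a monic polynomial of degree $4$ orthogonal to all cubics in $L^2(h_0)$. Since $d(h_0)>0$, the signed measure $\sigma=\theta h_0$ is not zero. Its moments of order $0,\dots,3$ vanish. Both $\theta$ and $s\theta$ are linear combinations of the functions $s^l-m_l(h_0)$ with $1\le l\le5$. Hence
\begin{equation}\label{gainbound}
\Big\|\int p_s\,\sigma(ds)\Big\|_2+\Big\|\int s\,p_s\,\sigma(ds)\Big\|_2\le Cw .
\end{equation}

\vskip 1mm
\noindent$\ast$ \emph{An estimate which is linear in $f$.} Let $g$ be the product of $f$ with a smooth cutoff, equal to $1$ on $[-L-1,L+1]$ and supported in $[-L-2,L+2]$. Then $f-g$ is locally Lipschitz, and it suffices to prove that $\omega:=\omega_g$ is $O(h)$.

For a function $\varphi$ with successive primitives $\varphi_1,\varphi_2$, put
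$$A_\varphi(\xi,v)=\int\varphi_1(\xi+sv)\,\sigma(ds),\qquad M_\varphi(\xi,v)=\int\big[\varphi_2(\xi+sv)-sv\,\varphi_1(\xi+sv)\big]\sigma(ds).$$
These do not depend on the choice of the primitives, and they vanish when $\varphi$ is affine. So, for $0\le v\le h$ and any affine function $q$,
\begin{equation}\label{AM}
h|A_\varphi(\xi,v)|+|M_\varphi(\xi,v)|\le Ch\int_\xi^{\xi+h}|\varphi-q| .
\end{equation}
For $\varphi=f-g$ and $\xi\in J$, the infimum over $q$ of the last integral is at most $Ch^2$. For $\varphi=g$, it is at most $\int_\xi^{\xi+h}(|g-g_h|+h^2|g_h''|)$. By (\ref{smooth}), this has norm at most $2h\,\omega(h)$ in $L^2(d\xi)$.

Write $A(\xi)=A_f(\xi,v_w(\xi))$ and $M(\xi)=M_f(\xi,v_w(\xi))$. We have just shown that
$$\|M\|_{L^2(J)}\le Cw^2(\omega(w)+w).$$
The functions $A$ and $M$ are Lipschitz, and differentiation gives
$$A'=\int p_s\,\sigma(ds),\qquad A=M'+v\int s\,p_s\,\sigma(ds).$$
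Let $\vartheta$ be a smooth cutoff supported in $J$ and equal to $1$ on $[-L-3,L+3]$. Multiply the second identity by $\vartheta^2A$ and integrate by parts. By (\ref{gainbound}),
$$\|\vartheta A\|_2^2\le Cw\|M\|_{L^2(J)}+C\|\vartheta A\|_2\big(\|M\|_{L^2(J)}+w^2\big).$$
As $\omega$ is bounded, it follows that $\|\vartheta A\|_2^2\le Cw^3(\omega(w)+w)$.

We integrate this over $0<w<2\Lambda h$. For $\xi\in J$, the change of variable $w=B(\xi,v)$ is bi-Lipschitz. Moreover $|A_{f-g}(\xi,v)|\le Cv^2$ on $J$, and $A_g(\cdot,v)$ is supported in $[-L-3,L+3]$. So, for small $h$,
\begin{equation}\label{Ag}
\frac1h\int_h^{2h}\|A_g(\cdot,v)\|_2^2\,dv\le Ch^3(\omega(h)+h).
\end{equation}

\vskip 1mm
\noindent$\ast$ \emph{Conclusion.} The Fourier transform of $A_g(\cdot,v)$ is $\hat g(\zeta)\tilde\sigma(v\zeta)/i\zeta$, where $\tilde\sigma(\zeta)=\int e^{is\zeta}\sigma(ds)$ is a nonzero entire function. So the mean of $|\tilde\sigma(v\zeta)|^2$ over $v\in[h,2h]$ is bounded from below when $1\le h|\zeta|\le2$. By (\ref{Ag}),
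$$\int_{1\le h|\zeta|\le2}|\hat g|^2\le Ch(\omega(h)+h).$$
After enlarging $C$, this holds for all $h\le1$. On the other hand,
$$\omega(h)^2\le C\int|\hat g|^2\min(1,h^4\zeta^4)\,d\zeta.$$
Suppose that $\omega(h)\le Kh^a$ on $(0,1]$, with $K\ge1$ and $a\in[0,1]$. Summing over dyadic intervals, we obtain $\omega(h)\le C_1\sqrt K\,h^{(1+a)/2}$, where $C_1\geq1$ depends on neither $K$ nor $a$. Start from $a=0$ and iterate. The exponents tend to $1$ and the constants stay bounded. Thus $\omega(h)=O(h)$, which is (\ref{Z}).
\fin

We now turn profiles into families of rays. Below, $\nabla$ is the gradient in $H'$, so that $(\nabla\Psi)_i=\partial_i\Psi/c_i$.

\begin{definition}
A \emph{phase} is a smooth function $\Psi$ on $H'$, depending on a finite set $\cI$ of coordinates, with the following properties. Its derivatives are bounded, $\sup|\nabla\Psi|<1$, and each $\partial_i\Psi$ vanishes for $|z_i|$ large. Moreover, the field $V=\nabla\Psi/\sqrt{1-|\nabla\Psi|^2}$ satisfies $\inf\det(\mathrm{Id}+sDV)>0$, the infimum being over $s\in[0,1]$ and $z\in\R^\cI$.
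\end{definition}

For $s\in[0,1]$, the map $\Theta_s=\mathrm{id}+sV$ is a proper local diffeomorphism of $\R^\cI$, hence a diffeomorphism. It does not move the other coordinates. So the segments $s\mapsto(s,\Theta_s(z))$, labelled by $z\in H'$, foliate the slab $[0,1]\times H'$. Define
$$u_\Psi(s,\Theta_s(z))=\Psi(z)+s\sqrt{1+|V(z)|^2}.$$
Differentiation shows that the gradient of $u_\Psi$ is the unit vector $(1,V)/\sqrt{1+|V|^2}$. Hence $u_\Psi$ is $1$-Lipschitz on the slab, and it calibrates the segments.

Let $\lambda_j$ be $\lambda$ conditioned on $I_j$, and put $\nu_j=\lambda_j\otimes\mu'$. Under $\nu_j$, the pair $(s,z)$ has density
$$Q(s,z)=\det D\Theta_s(z)\prod_{i\in\cI}\frac{f(\Theta_s(z)_i)}{f(z_i)}$$
with respect to $\lambda_j\otimes\mu'$. This density is bounded above and below. The label $z$ then has density $Q_j=\int Q\,\lambda_j(ds)$, and the conditional law of $s$ is $h_j^z=Q\lambda_j/Q_j$. Put
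$$\cK(\Psi)=\int Q_0\log\frac{Q_0}{Q_1}\,d\mu',\qquad\cV(\Psi)=\int\phi(h_0^z)\,Q_0\,d\mu'\in[0,5].$$
Probabilities and expectations attached to a phase are taken under $\nu_0$.

\begin{lemma}\label{step}
For each $k\ge1$ there is $\gamma_k>0$ with the following property. If $\Psi$ is a phase such that $\mathbb P(d(h_0^z)\ge1/k)\ge1/k$, there is a phase $\Psi'$, depending on one more coordinate, such that
$$\cV(\Psi')-\cV(\Psi)\ge\gamma_k,\qquad\cK(\Psi')-\cK(\Psi)\le\cV(\Psi')-\cV(\Psi).$$
We may also require that the laws of $(s,z_\cI)$ for $\Psi'$ and for $\Psi$ be arbitrarily close in total variation.
\end{lemma}

{\bf Proof.}
The set of pairs $(h_0,h_1)$ with $d(h_0)\ge1/k$ is compact. By Lemma \ref{key} and continuity, there are smooth profiles $v_1,\dots,v_m$ and a number $\gamma>0$ such that, for each of these pairs, some $v_a$ has $\gain-\cost>\gamma$.

Split the set $\{z\in\R^\cI:\ d(h_0^z)\ge1/k\}$ accordingly into $m$ Borel sets. Approximate their indicator functions in probability by smooth functions $\beta_a$ with values in $[0,1]$ and disjoint compact supports. We can arrange that, with probability close to $1$, every $\beta_a$ is equal to the corresponding indicator. Put $v(z,\xi)=\sum_a\beta_a(z)v_a(\xi)$. The functions $v(z,\cdot)$ are profiles, whose gains and costs are uniformly bounded. Evaluating them at $(h_0^z,h_1^z)$, we obtain, for a good enough approximation,
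\begin{equation}\label{strict}
\E\,\gain\ge\E(\gain-\cost)>\gamma_k:=\gamma/2k .
\end{equation}

For an index $i\notin\cI$ with $i>1$, set
$$\Psi^i(z)=\Psi(z)+c_i\sqrt{1-|\nabla\Psi(z)|^2}\int_{-\infty}^{z_i}v(z_\cI,\xi)\,d\xi ,$$
and regard it as a function of $(z_\cI,\xi)\in\R^\cI\times\R$. Since $c_i\to0$, its field $V^i$ converges to $(V,v)$, uniformly together with its derivatives. The limit of $\det(\mathrm{Id}+sDV^i)$ is $\det(\mathrm{Id}+sDV)(1+s\partial_\xi v)$, which is bounded from below. So $\Psi^i$ is a phase for large $i$.

The corresponding densities $Q^i$ are bounded above and below, uniformly in $i$. By (\ref{star}) they converge in measure to
$$Q(s,z)\,p_s(\xi)/f(\xi),$$
where $p_s$ is built from the profile $v(z,\cdot)$. For this limit density, the law of $(s,z_\cI)$ is unchanged. The quantity $\cK$ is increased by $\E\,\cost$, and $\cV$ by $\E\,\gain$. In view of (\ref{strict}), we can take $\Psi'=\Psi^i$ with $i$ large.
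\fin

On pairs $x=(s,x')$, $y=(t,y')$ with $s\in I_0$ and $t\in I_1$, the label of the line through $x$ and $y$ is the continuous function $z(x,y)=(tx'-sy')/(t-s)$.

\begin{proposition}\label{atoms}
If (\ref{Z}) fails, there are a $1$-Lipschitz function $u$ on $H$ and a probability measure $\Pi$ on $(I_0\times H')\times(I_1\times H')$ with the following properties. The measure $\Pi$ is concentrated on pairs calibrated by $u$, and its marginals are absolutely continuous with respect to $\mu$. Given $z(x,y)$, the time $s$ of $x$ takes at most four values.
\end{proposition}

{\bf Proof.}
Start from $\Psi=0$, for which $\cK=0$. In round $k=1,2,\dots$, apply Lemma \ref{step} with the index $k$ for as long as its hypothesis holds. Since $\cV\le5$, each round stops after finitely many steps, and $\cK\le5$ throughout. Let $\Psi_k$ be the phase at the end of round $k$.

For this phase, $\E\,d(h_0^z)\le2/k$. Choose nearly minimizing polynomials which depend on $z$ through a simple function, and approximate their coefficients by continuous functions. We obtain a bounded continuous function $\theta_k(s,z_\cI)$, which is a monic polynomial of degree $4$ in $s$, such that $\E\,\theta_k^2<3/k$. By the last assertion of Lemma \ref{step}, we can keep this strict inequality at all later steps.

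Define a coupling $\Pi_k$ from $\Psi_k$ as follows. Draw $z$ with law $Q_0\mu'$, then draw $s$ and $t$ with laws $h_0^z$ and $h_1^z$. Put $x=(s,\Theta_s(z))$ and $y=(t,\Theta_t(z))$. The first marginal is $\nu_0$. The second one has density $Q_0(z)/Q_1(z)$ with respect to $\nu_1$, so its relative entropy is $\cK(\Psi_k)\le5$. Hence a subsequence of $(\Pi_k)$ converges weakly to a measure $\Pi$ with absolutely continuous marginals.

Along a further subsequence, the functions $u_{\Psi_k}-u_{\Psi_k}(0)$ converge pointwise on the slab. The limit has a $1$-Lipschitz extension $u$ to $H$, which calibrates the support of $\Pi$. By weak convergence, $\int\theta_k(s,z(x,y))^2\,d\Pi\le3/k$ for every $k$. So the conditional law $h$ of $s$ given $z(x,y)$ satisfies $d(h)=0$ almost surely.
\fin

\section{Proof of the main theorems and comments}

{\bf Proof of Theorems \ref{main} and \ref{equiv}.}
The implications (i)$\Rightarrow$(ii) and (ii)$\Rightarrow$(iii) are Propositions \ref{convex} and \ref{sud}. The implication (iv)$\Rightarrow$(v) is immediate.

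\vskip 1mm
\noindent$\ast$ (iii)$\Rightarrow$(iv). Let $\Pi\in\mathcal O_2(\rho_0,\rho_1)$, with potential $u$. Let $\rho$ be the first marginal of its restriction to $\{x\ne y\}$, and put $A=\{d\rho/d\rho_0>0\}$. For $x\notin A$ we have $y=x$ almost surely. The restriction of $\rho_0$ to $A$ is absolutely continuous with respect to $\rho$, so it is diffuse along rays. For $x\in A$, the point $y$ lies on $\ell_u(x)$ almost surely.

Disintegrate the restriction of $\Pi$ to $A\times H$ with respect to $\ell_u(x)$. On each line, replace the conditional coupling by the monotone coupling with the same marginals. This does not increase the distance cost. By strict convexity, it strictly decreases the cost in (\ref{second}), unless almost all conditional couplings were already monotone. So they are monotone. Their first marginals have no atoms, hence $y$ is a measurable function of $x$.

Thus every element of $\mathcal O_2$ is induced by a map. The average of two elements is also induced by a map, so the two elements coincide.

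\vskip 1mm
\noindent$\ast$ (v)$\Rightarrow$(i). Suppose that (\ref{Z}) fails, and take $u$ and $\Pi$ from Proposition \ref{atoms}. Let $s_*(z)$ be the smallest atom of the conditional law of $s$. The event $\{s=s_*(z(x,y))\}$ has positive probability. Condition $\Pi$ on a subset of this event, of positive probability, on which $x$, $y$ and the densities of the two marginals are bounded. Call $\Pi'$ the resulting coupling, and $\rho_0,\rho'$ its marginals. Set
$$\rho_1=\tfrac12(\rho_0+\rho').$$
Both $\rho_0$ and $\rho_1$ have bounded supports and bounded densities. The average of $\Pi'$ and of the diagonal coupling of $\rho_0$ is calibrated, so $u$ is a potential for $(\rho_0,\rho_1)$.

Choose a $\sigma$-compact set $\Gamma$ of full $\Pi'$-measure, consisting of calibrated pairs with $x\in D_u$ and $s=s_*(z(x,y))$. Let $K\subset I_0\times H'$ be its first projection. We claim that no two distinct points of $K$ form a calibrated pair.

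Indeed, let $(x,y),(\tilde x,\tilde y)\in\Gamma$, and suppose that $(x,\tilde x)$ is calibrated with $x\ne\tilde x$. By Lemma \ref{dir}, applied at $x$ and at $\tilde x$, the three segments $[x,y]$, $[x,\tilde x]$ and $[\tilde x,\tilde y]$ lie on one line. So $z(x,y)=z(\tilde x,\tilde y)$, and $x$ and $\tilde x$ have the same time. The line meets each time slice only once, so $x=\tilde x$, a contradiction.

Now suppose that $T$ solves (\ref{Monge}). Since $\rho_0$ has no atom, the coupling induced by $T$ is optimal among all couplings. So $(x,T(x))$ is calibrated almost surely. By the claim, $T(x)=x$ almost surely on $B=K\cap T^{-1}(K)$, and therefore $\rho_1(B)\ge\rho_0(B)$. But $\rho'(K)=0$, so that
$$\rho_0(B)=\rho_1(K)=\tfrac12,\qquad\rho_1(B)=\tfrac12\rho_0(B)=\tfrac14 .$$
This contradiction proves Theorem \ref{equiv}, together with the last sentence of Theorem \ref{main}.
\fin

We close with a few remarks.

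\vspace{5pt}

The threshold is specific to the distance cost. By Fubini's theorem, $\mu$ vanishes on Aronszajn null sets, which are the Gaussian null sets \cite{Cs}. So, for $p>1$ and marginals with finite $p$-th moments, the results of \cite{AGS} give an optimal map whether or not (\ref{Z}) holds.

\vspace{5pt}

The threshold is not detected by the logarithmic Sobolev inequality. Multiply the Gaussian density by $2$ on $[0,1]$ and normalize. The measures $\mu_n$ then satisfy this inequality with a constant independent of $n$, by bounded perturbation and tensorization. Yet (\ref{Z}) fails.

\vspace{5pt}

There is an analogy with Shepp's theorem \cite{Sh}: for a positive density $f$, the measure $\lambda^{\otimes\N}$ is quasi-invariant under all square summable translations exactly when $f$ has finite Fisher information. Condition (\ref{Z}) is slightly weaker than the local form of that condition, as the example $\exp(-x^2-|x|^{1/2})$ shows.

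\vspace{5pt}

Assumption (\ref{H}) excludes densities with zeros and densities with heavy tails, and we do not know the exact criterion in those cases. The concavity of the tails is used in Proposition \ref{convex}. Section 5 needs only that $f$ be locally Lipschitz outside a compact set, in addition to the local bounds and to $\mu(H)=1$. The Hilbert structure is used in an essential way, in Lemmas \ref{jac} and \ref{len}, and other norms are not covered.

\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{AKP} L. Ambrosio, B. Kirchheim, A. Pratelli, Existence of optimal transport maps for crystalline norms, \emph{Duke Math. J.} 125 (2004).

\bibitem{AP} L. Ambrosio, A. Pratelli, Existence and stability results in the $L^1$ theory of optimal transportation, in \emph{Lecture Notes in Math.} 1813, Springer, 2003.

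\bibitem{CFM} L. Caffarelli, M. Feldman, R. McCann, Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs, \emph{J. Amer. Math. Soc.} 15 (2002).

\bibitem{CGS} G. Carlier, A. Galichon, F. Santambrogio, From Knothe's transport to Brenier's map and a continuation method for optimal transport, \emph{SIAM J. Math. Anal.} 41 (2010).

\bibitem{Cav} F. Cavalletti, The Monge problem in Wiener space, \emph{Calc. Var. Partial Differential Equations} 45 (2012); arXiv:1103.2798.

\bibitem{CDP} T. Champion, L. De Pascale, The Monge problem in $\R^d$, \emph{Duke Math. J.} 157 (2011).

\bibitem{Cs} M. Cs\"ornyei, Aronszajn null and Gaussian null sets coincide, \emph{Israel J. Math.} 111 (1999).

\bibitem{El} R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, \emph{Geom. Funct. Anal.} 23 (2013).

\bibitem{EG} L. C. Evans, W. Gangbo, Differential equations methods for the Monge--Kantorovich mass transfer problem, \emph{Mem. Amer. Math. Soc.} 137 (1999).

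\bibitem{FU} D. Feyel, A. S. \"Ust\"unel, Monge--Kantorovitch measure transportation and Monge--Amp\`ere equation on Wiener space, \emph{Probab. Theory Related Fields} 128 (2004).

\bibitem{Mc} R. McCann, A convexity principle for interacting gases, \emph{Adv. Math.} 128 (1997).

\bibitem{No} V. Nolot, Monge problem on infinite dimensional Hilbert space endowed with suitable Gaussian measure, arXiv:1403.4755 (2014).

\bibitem{Pi} A. Pinzi, Optimal transport between laws of random probability measures and the strict Monge problem, arXiv:2605.01816 (2026).

\bibitem{Pr} A. Pratelli, On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 43 (2007).

\bibitem{Pre} D. Preiss, Gaussian measures and the density theorem, \emph{Comment. Math. Univ. Carolin.} 22 (1981).

\bibitem{Sh} L. A. Shepp, Distinguishing a sequence of random variables from a translate of itself, \emph{Ann. Math. Statist.} 36 (1965).

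\bibitem{Su} V. N. Sudakov, Geometric problems in the theory of infinite-dimensional probability distributions, \emph{Proc. Steklov Inst. Math.} 141 (1979).

\bibitem{Ta} M. Talagrand, Transportation cost for Gaussian and other product measures, \emph{Geom. Funct. Anal.} 6 (1996).

\bibitem{Ti} J. Ti\v ser, Differentiation theorem for Gaussian measures on Hilbert space, \emph{Trans. Amer. Math. Soc.} 308 (1988).

\bibitem{TW} N. Trudinger, X.-J. Wang, On the Monge mass transfer problem, \emph{Calc. Var. Partial Differential Equations} 13 (2001).

\bibitem{Vi} C. Villani, \emph{Optimal transport, old and new}, Springer, 2009.

\end{thebibliography}

\end{document}
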